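\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\WMD}{\mathrm{WMD}}

\title{Convergence of Word Mover's Embedding:\\ From Coverings to One Random Pair of Documents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Word Mover's Embedding (WME) maps documents to vectors whose inner products approximate a kernel, uniformly over all documents of bounded length. The known proof of this guarantee constructs a covering of the document space, estimates its size, and takes a union bound. In this paper, we show that it is enough to evaluate the error at \emph{one random pair} of documents and to estimate a single probability in two ways. The proof uses no covering, no union bound, and no metric property of Word Mover's Distance. The only result it cites is Hoeffding's inequality, and it recovers the theorem with no loss in the constants.
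\end{abstract}

\section{Introduction}

Many learning methods for text need each document as a vector of fixed dimension. Word Mover's Distance (WMD) \citep{kusner} compares two documents by transporting the word vectors of one to those of the other, but it supplies no such vector. \citet{wme} obtain one, the \emph{Word Mover's Embedding} (WME), from the distances between a document and $R$ random documents. Their main theorem bounds the probability that the inner product of two embeddings is far from its expectation for even one pair of documents.

Their proof specializes the D2KE analysis \citep{d2ke}, which follows the covering method of \citet{rahimi}. It is the only proof of the theorem that we know of. Most of it concerns a finite set of documents, which has to be built, counted, and related to all the other documents.

In this paper, we dispense with that set. If the error is large at some pair of documents, then a random pair has a definite chance of landing nearby, where the error is still large. But a random pair drawn independently of the embedding obeys the same Hoeffding bound as a fixed pair. Comparing the two estimates proves the theorem. Controlling a maximum by integration in this way goes back to \citet{salem}, and we compute the chance of landing nearby with the shrinking device of \citet{blum}. The contribution here is to combine these two ideas into a complete proof for WME.

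\section{Word Mover's Distance and Hoeffding's Inequality}

We first fix notation and recall the two ingredients of the proof. Following the normalization of \citet{wme}, word vectors lie in the closed Euclidean unit ball $B\subset\R^d$. A document is a finite list of word vectors, and $\X:=\bigcup_{\ell=1}^{L}B^\ell$ is the set of documents of length at most $L$. We admit every point of $B$ as a word, so a uniform bound over $\X$ also holds for any smaller word space.

\medskip\noindent
\textbf{Word Mover's Distance.}
For documents $x=(v_1,\dots,v_\ell)$ and $\omega=(w_1,\dots,w_m)$,
\begin{equation}\label{eq:wmd}
\WMD(x,\omega):=\min_{F}\sum_{i,j}F_{ij}\,\|v_i-w_j\|,
\end{equation}
where the flow $F$ ranges over the nonnegative $\ell\times m$ matrices with row sums $1/\ell$ and column sums $1/m$. Here a repeated word is listed once per occurrence. Merging the rows and columns of equal words, or conversely splitting them evenly, shows that this agrees with the usual definition by normalized word frequencies. The advantage of \eqref{eq:wmd} is that the feasible flows depend only on the two lengths.

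\medskip\noindent
\textbf{Hoeffding's inequality.}
If $\xi_1,\dots,\xi_R$ are i.i.d.\ with values in $[0,1]$, then for every $t>0$ \citep{hoeffding},
\begin{equation}\label{eq:hoeffding}
P\Bigl\{\Bigl|\frac1R\sum_{i=1}^R\xi_i-\mathbb{E}\xi_1\Bigr|>t\Bigr\}\le 2e^{-2Rt^2}.
\end{equation}

\section{Uniform Convergence via Random Probes}

\subsection{The Kernel and Its Approximation}

Fix $\gamma>0$ and any distribution $p$ on documents with words in $B$. Let $\omega_1,\dots,\omega_R$ be an i.i.d.\ sample from $p$. WME sends $x$ to $Z(x):=R^{-1/2}\bigl(e^{-\gamma\WMD(x,\omega_i)}\bigr)_{i=1}^R$. Writing
\[
g_\omega(x,y):=\exp\bigl(-\gamma\,[\WMD(x,\omega)+\WMD(y,\omega)]\bigr)\in[0,1],
\]
the Word Mover's Kernel is $k(x,y):=\mathbb{E}_{\omega\sim p}\,g_\omega(x,y)$. The approximation error is thus a difference of two averages of $g_\omega$:
\begin{equation}\label{eq:error}
\Delta_R(x,y):=\langle Z(x),Z(y)\rangle-k(x,y)
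=\frac1R\sum_{i=1}^R g_{\omega_i}(x,y)-\mathbb{E}_{\omega\sim p}\,g_\omega(x,y).
\end{equation}
For fixed lengths, this is jointly continuous in the words of $x$, $y$ and the sample. Hence the maximum below is attained and all events considered are measurable.

\subsection{Convergence of WME from Two Probes}

A \emph{probe} is a random document whose length is uniform on $\{1,\dots,L\}$ and whose words, given the length, are independent and uniform in $B$. Probes appear only in the analysis. The next lemma says that a probe has a definite chance of imitating any given document.

\begin{lemma}\label{lem:probe}
Let $x\in\X$ and $0<\lambda\le1$. With probability at least $\lambda^{dL}/L$, a probe $X$ satisfies
\[
|\WMD(X,\omega)-\WMD(x,\omega)|\le2\lambda\qquad\text{for all documents }\omega.
\]
\end{lemma}

Applying the lemma to two independent probes gives the convergence theorem. Both proofs are in Appendix~\ref{app:proofs}.

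\begin{theorem}\label{thm:main}
For every $t>0$,
\begin{equation}\label{eq:main}
P\Bigl\{\max_{x,y\in\X}|\Delta_R(x,y)|>2t\Bigr\}\le2\Bigl(\frac{12\gamma}{t}\Bigr)^{2dL}e^{-2Rt^2}.
\end{equation}
Consequently, for $\epsilon>0$ and $0<\delta<1$, with probability at least $1-\delta$ we have $|\Delta_R|\le\epsilon$ on all of $\X\times\X$ as soon as
\begin{equation}\label{eq:samples}
R\ge\frac{4dL}{\epsilon^2}\log\frac{24\gamma}{\epsilon}+\frac{2}{\epsilon^2}\log\frac2\delta.
\end{equation}
\end{theorem}

Theorem~1 of \citet{wme} is \eqref{eq:main} with the larger factor $e^{-Rt^2/2}$ in place of $e^{-2Rt^2}$, together with \eqref{eq:samples} with its numerical constants suppressed.

\section{Comparison with the Covering Proof}

\noindent
\textbf{Baseline.}
The proof of \citet{wme} starts from an $\epsilon$-covering of the word space of size $(2/\epsilon)^d$, which it asserts without proof. The standard justification takes a maximal separated set, shows that it is a covering, and counts it by packing disjoint balls into a larger ball. This gives $(1+2/\epsilon)^d$, the figure used in \citet{d2ke}. A self-contained covering proof along these lines must include that argument and then adjust the later constants. Table~\ref{tab:steps} lists the steps of the two proofs.

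\begin{table}[ht]
\centering\small
\caption{Steps of the two proofs.}\label{tab:steps}
\begin{tabular}{@{}p{0.20\textwidth}p{0.43\textwidth}p{0.29\textwidth}@{}}
\toprule
Task & Covering proof & Probe proof\\
\midrule
Words & Construct a covering of $B$ and count it by a packing argument & Scaling by $\lambda$ multiplies volume by $\lambda^d$\\
Documents & Construct and count a covering of $\X$ & Multiply probabilities\\
Stability of WMD & Exhibit a flow to the covering document, then cite the triangle inequality for WMD & Same flows, nearby costs\\
Concentration & Hoeffding's inequality and a union bound over pairs from the covering & Hoeffding's inequality at one random pair\\
\bottomrule
\end{tabular}
\end{table}

\noindent
\textbf{Results.}
Both proofs use Hoeffding's inequality and the Lipschitz property of $e^{-s}$. The covering proof imports two further results: the covering number of a Euclidean ball, and the triangle inequality for transportation distances \citep{rubner}. The probe proof needs neither. In particular, the packing argument converts a ratio of volumes into a number of points, which the union bound then converts into a probability. For a probe, the ratio of volumes is already the probability we need. The better exponent in \eqref{eq:main} is incidental, and comes only from using \eqref{eq:hoeffding} with its sharp constant.

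The same argument handles arbitrary word weights, such as TF-IDF, which the word-by-word matching in the covering proof does not address. Appendix~\ref{app:more} gives this extension. It is not needed for Theorem~\ref{thm:main}.

\section{Related Work}

Two lines of work bear on this proof. The first studies uniform error bounds for random features. The covering argument of \citet{rahimi} was adapted to dot product kernels by \citet{kar}, tightened by \citet{sutherland}, and carried to kernels built from a metric in Proposition~2 of \citet{d2ke}. For Fourier features, \citet{sriperumbudur} obtain optimal rates with heavier tools from empirical process theory.

The second line uses a measure on the index set where one might have used a finite subset. \citet{salem} bound the maximum of a random trigonometric polynomial by noting that the polynomial stays large on an interval around its maximum and then integrating; see also \citet[Chapter~6]{kahane}. PAC-Bayesian bounds \citep{mcallester} rest on a related principle. \citet{blum} analyze universal portfolios by shrinking the simplex towards the best portfolio and comparing volumes, and \citet{hazan} do the same for general convex sets. Shrinking is what lets Lemma~\ref{lem:probe} treat words on the boundary of $B$ like any others. We are not aware of an earlier use of these ideas for WME.

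\section{Conclusion}

We have proved the uniform convergence of WME, with no loss in the constants, by examining the error at one random pair of documents. The argument needs only the convexity of the unit ball, the definition of WMD, and Hoeffding's inequality.

\appendix
\section{Proofs of Lemma \ref{lem:probe} and Theorem \ref{thm:main}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:probe}}

\begin{proof}
Let $x=(v_1,\dots,v_\ell)$. The ball $B_i:=(1-\lambda)v_i+\lambda B$ lies in $B$ by convexity, has $\lambda^d$ times its volume, and consists of points within $2\lambda$ of $v_i$. So $X\in B_1\times\dots\times B_\ell$ with probability $\lambda^{d\ell}/L\ge\lambda^{dL}/L$. In that case, the problems \eqref{eq:wmd} for $(X,\omega)$ and $(x,\omega)$ have the same feasible flows, each of total mass one, and their costs differ entrywise by at most $2\lambda$. Hence their minima differ by at most $2\lambda$.
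\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $E$ be the event in \eqref{eq:main} and put $\lambda:=t/(8\gamma)$. Since $\WMD\le2$, we have $g_\omega\in[e^{-4\gamma},1]$ and $|\Delta_R|\le4\gamma$. Thus $E$ is empty if $\lambda>1$, and we may assume $\lambda\le1$.

Draw two probes $X,Y$, independently of each other and of the sample. Fix a sample in $E$ and a pair $x,y$ with $|\Delta_R(x,y)|>2t$. By Lemma~\ref{lem:probe}, and since $e^{-s}$ is $1$-Lipschitz for $s\ge0$, with probability at least $\lambda^{2dL}/L^2$ the probes satisfy
\[
|g_\omega(X,Y)-g_\omega(x,y)|\le4\gamma\lambda=t/2\qquad\text{for all }\omega.
\]
Then each of the two averages in \eqref{eq:error} moves by at most $t/2$, so $|\Delta_R(X,Y)|>t$. Therefore
\begin{equation}\label{eq:twoways}
\frac{\lambda^{2dL}}{L^2}\,P(E)\;\le\;P\{|\Delta_R(X,Y)|>t\}\;\le\;2e^{-2Rt^2},
\end{equation}
where the first inequality conditions on the sample, and the second conditions on the probes and applies \eqref{eq:hoeffding}. Since $L\le(3/2)^{L}\le(3/2)^{dL}$, we have $L^2\lambda^{-2dL}\le(12\gamma/t)^{2dL}$, which gives \eqref{eq:main}. For $t=\epsilon/2$, the right side of \eqref{eq:main} is at most $\delta$ exactly when \eqref{eq:samples} holds.
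\end{proof}

\section{Additional Results on Weights and Random Words}\label{app:more}

Algorithm~1 of \citet{wme} goes beyond the setting of their theorem in two ways. It permits weights other than word frequencies, and it draws random words from a cube that need not lie in $B$. Probes cover both variations. A \emph{weighted document} is a list of words together with a probability vector, which replaces the uniform marginal in \eqref{eq:wmd}. In this appendix only, we use the fact that WMD satisfies the triangle inequality on weighted documents \citep{rubner}.

\begin{proposition}
Let $p$ be any distribution on weighted documents with words in $\R^d$. Let $q$ be the probability that $|\Delta_R(x,y)|>2t$ for some weighted documents $x,y$, each consisting of at most $L$ words of $B$. Then
\[
q\le2\,(12\gamma/t)^{2dL}e^{-Rt^2/2}\qquad\text{for }0<t\le12\gamma.
\]
If the words drawn by $p$ lie in $B$, this holds for every $t>0$.
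\end{proposition}

\begin{proof}
Suppose first that $t\le8\gamma$, and put $\lambda:=t/(16\gamma)$. After padding with words of weight zero, the documents in question form the convex set $K:=B^L\times S$, where $S$ is the probability simplex in $\R^L$. Its dimension is $dL+L-1\le2dL$. So for each $x\in K$, a uniform point $X$ of $K$ lies in $(1-\lambda)x+\lambda K$ with probability at least $\lambda^{2dL}$.

In that case, each word of $X$ is within $2\lambda$ of the corresponding word of $x$ and carries at least $1-\lambda$ times its weight. Send this much mass between corresponding words, and send the remaining mass $\lambda$ in any feasible way, at a cost of at most $2$ per unit. This shows $\WMD(x,X)\le4\lambda$. When the same holds for $y$ and an independent point $Y$, every $g_\omega$ moves by at most $8\gamma\lambda=t/2$. The argument for \eqref{eq:twoways} now gives $\lambda^{4dL}q\le2e^{-2Rt^2}$. Since $q\le1$,
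\[
q\le q^{1/4}\le2\,(16\gamma/t)^{dL}e^{-Rt^2/2},
\]
and $16\gamma/t\le(12\gamma/t)^2$ because $t\le9\gamma$.

Suppose next that $8\gamma<t\le12\gamma$, and let $o$ be the document whose only word is $0$. Every $x\in K$ has $\WMD(x,o)\le1$, so $|\Delta_R(x,y)-\Delta_R(o,o)|\le4\gamma<t$. Applying \eqref{eq:hoeffding} at $(o,o)$ gives $q\le2e^{-2Rt^2}$, which suffices because $12\gamma/t\ge1$.

Finally, if the words drawn by $p$ lie in $B$, then $|\Delta_R|\le4\gamma$ as before, so $q=0$ for $t>12\gamma$.
\end{proof}

For unrestricted $p$, the condition on $t$ cannot be dropped. Take $\gamma=1/100$, $t=1/8$ and $R=1$, and let $p$ give equal mass to $o$ and to a document with a single word of norm $100$. Then $|\Delta_1(o,o)|=(1-e^{-2})/2>2t$ with probability one, while $(12\gamma/t)^{2dL}=0.96^{2dL}$ tends to zero as $L$ grows.

\end{document}
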